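\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}[section]

\def\bbR{\mathbb{R}}\def\bbE{\mathbb{E}}\def\bbP{\mathbb{P}}\def\bbO{\mathbb{O}}
\def\mI{\bm I}\def\mM{\bm M}\def\mP{\bm P}\def\mQ{\bm Q}\def\mS{\bm S}
\def\mV{\bm V}\def\mX{\bm X}\def\mSigma{\bm\Sigma}
\def\tA{\mathcal A}\def\tB{\mathcal B}\def\tC{\mathcal C}\def\tD{\mathcal D}
\def\tE{\mathcal E}\def\tG{\mathcal G}\def\tL{\mathcal L}\def\tP{\mathcal P}
\def\tT{\mathcal T}\def\tY{\mathcal Y}
\def\trueB{\tB_{\mathrm{true}}}\def\trueT{\Theta_{\mathrm{true}}}
\def\trueM{\mM_{k,\mathrm{true}}}
\newcommand{\F}[1]{\lVert#1\rVert_F}
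\newcommand{\vn}[1]{\lVert#1\rVert_2}
\newcommand{\mn}[1]{\lVert#1\rVert_\infty}
\DeclareMathOperator{\Unfold}{Unfold}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the statistical rate for\\ supervised tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised tensor decomposition links an exponential family data tensor to a feature matrix on each of its modes. Hu, Lee and Wang showed that the rank-constrained maximum likelihood estimate has squared error of order $(r^K+Kpr)/d^K$, where $K$ is the order, $d$ the dimension, $p$ the number of features and $r$ the rank. Their proof imports a uniform bound for noise over low-rank tensors, which rests on covering numbers. Here, we give a self-contained proof that does without this bound. We average the likelihood ratio against a Gaussian weight on the core and the factors. The average has mean one, and Jensen's inequality on a single unit cube shows that it is large whenever the estimation error is large. The theorem follows from Markov's inequality, with explicit constants. For Gaussian features, the original proof tacitly requires $p/d$ to stay away from one, and we show that this condition is necessary.
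\end{abstract}

\noindent{\it Keywords:} Tucker decomposition, Exponential family, Maximum likelihood, Method of mixtures, Jensen's inequality

\section{Introduction}\label{sec:intro}

Many tensor datasets come with covariates along their modes. A stack of brain networks comes with the age of each subject, and a table of international relations comes with attributes of each country. \citet{hu2019} model such data by a generalized linear model whose coefficient tensor has low Tucker rank. Their main result (Theorem~4.1 there) bounds the squared error of the maximum likelihood estimate (MLE) by the number of parameters divided by the number of observations, with no logarithmic factor and no condition on the signal strength.

The difficulty is that the direction of the error depends on the noise. The established remedy is to control the noise in every low-rank direction at once, by discretizing the core and each factor matrix. \citet{hu2019} obtain this step by adapting a lemma of \citet{han2022}.

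We present a proof that examines one scalar random variable instead: an average $J$ of likelihood ratios, which has mean one. Suppose that an estimate far from the truth fits the data at least as well as the truth does. By strong concavity, the likelihood ratio is exponentially large part of the way towards that estimate. It remains large on average when the core and the factors are perturbed within a unit cube. Hence $J$ is large, and this is unlikely. The only calculation needed is that of the mean and the second moment of the perturbed tensor.

Three lines of earlier work bear on this argument. The first line uses \emph{covering numbers}. Nets for the separate factors of a decomposition appear in \citet{candes2011} for matrices and in \citet{rauhut2017} for tensors. They underlie the noise bounds of \citet[Lemma~E.5]{han2022}, \citet{shen2022} and \citet{lebeau2024}. This is the shortest earlier route to the theorem that we know.

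The second line is the \emph{PAC-Bayesian method}, from which we borrow the idea of perturbing each argument of a multilinear form independently. It is applied to matrices by \citet{alquier2013} and \citet{catoni2017}, and to rank-one test tensors by \citet{zhivotovskiy2024} and \citet{adenali2025}. The last of these is the closest in spirit to our proof. \citet{patarusau2025} use the method at higher ranks, in the analysis of an algorithm for tensor-train covariance estimation. A different net-free treatment of rank-one test tensors is the moment method of \citet{dartois2026}.

The third line concerns \emph{averaged likelihood ratios}. Their mean-one property is the basis of the method of mixtures \citep{robbins1970}. Bounding them from below by restriction and Jensen's inequality is standard in Bayesian asymptotics \citep{ghosal2000}. We claim none of these general ideas. Our contribution is a particular average for which they give the whole theorem in a few lines.

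Sections~\ref{sec:pre} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:est} states the theorem, and Section~\ref{sec:connection} compares the available proofs. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:con} discusses its scope. The Appendix treats nearly square Gaussian features and is not used in the proof.

\section{Preliminaries}\label{sec:pre}

We keep the notation of \citet{hu2019}. Tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\F{\cdot}$, and $\mn{\cdot}$ is the largest absolute entry. The columns of $\Unfold_k(\tA)$ are the mode-$k$ fibers of $\tA$. The product $\tA\times_k\mX$ is defined by $\Unfold_k(\tA\times_k\mX)=\mX\Unfold_k(\tA)$, and $\tA\times\{\mX_1,\ldots,\mX_K\}$ applies $\mX_k$ on mode $k$ for each $k\in[K]=\{1,\ldots,K\}$. In particular,
\begin{equation}\label{eq:mode}
\F{\tA\times_k\mX}^2=\big\langle \Unfold_k(\tA),\ \mX^T\mX\,\Unfold_k(\tA)\big\rangle .
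\end{equation}
The set of $p$-by-$r$ matrices with orthonormal columns is $\bbO(p,r)$. The angle distance on this set is
\[
\sin\Theta(\mM,\hat\mM)=\max\big\{\vn{\mM^Ty}\colon \vn{y}\le1,\ \hat\mM^Ty=0\big\}.
\]

\section{Model}\label{sec:model}

Let $1\le r\le p\le d$. We observe an order-$K$ tensor $\tY\in\bbR^{d\times\cdots\times d}$ and feature matrices $\mX_1,\ldots,\mX_K\in\bbR^{d\times p}$ of full column rank. A parameter consists of a core $\tC\in\bbR^{r\times\cdots\times r}$ and factors $\mM_k\in\bbO(p,r)$. It determines the coefficient tensor and the linear predictor
\[
\tB=\tC\times\{\mM_1,\ldots,\mM_K\},\qquad \Theta=\tB\times\{\mX_1,\ldots,\mX_K\}.
\]
Given the features, the entries $y_i$ of $\tY$, for $i\in[d]^K$, are independent with densities
\[
h(y_i,\phi)\exp\left(\frac{y_i\theta_i-b(\theta_i)}{\phi}\right),
\]
where $\theta_i$ is the corresponding entry of $\Theta$ and $\phi>0$ is the dispersion. The subscript ``true'' marks the parameter that generates the data. Its signal level is
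\[
\lambda=\min_{k\in[K]}\sigma_r(\Unfold_k(\trueB))>0 .
\]

\section{Estimation}\label{sec:est}

\subsection{Rank-constrained MLE}

The MLE maximizes
\[
\tL(\Theta)=\langle\tY,\Theta\rangle-\sum_{i}b(\theta_i)
\]
over the set $\tP$ of parameters with $\mn{\Theta}\le\alpha$. The value $\alpha=\infty$ is allowed for Gaussian responses. As in \citet{hu2019}, the true parameter belongs to $\tP$. With random features this membership is itself an event, and our conclusions are asserted whenever it occurs.

We call $(\hat\tC,\hat\mM_1,\ldots,\hat\mM_K)\in\tP$ a \emph{candidate} if $\tL(\hat\Theta)\ge\tL(\trueT)$. Every MLE is a candidate, and so is every local optimizer whose objective reaches that of the truth.

\subsection{Statistical accuracy}

\begin{assumption}
We assume A2, together with one of A1 and A1$'$.
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=3em]
\item[A1.] All singular values of $\mX_k/\sqrt d$ lie in $[c_1,c_2]$, for constants $c_1,c_2>0$ and every $k\in[K]$.
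\item[A1$'$.] Each $\mX_k$ has i.i.d.\ $N(0,1)$ entries, and $d-p+1\ge\varepsilon d$ for a constant $\varepsilon>0$.
\item[A2.] The family is defined for all $\theta\in\bbR$. For constants $L,U>0$, we have $b''(\theta)\ge L$ when $|\theta|\le\alpha$, and $b''(\theta)\le U$ for all $\theta$.
\end{enumerate}
\end{assumption}

Our A1 includes the rescaling by $\sqrt d$ that \citet{hu2019} make in their theorem. Our A2 is normalized as in their proofs; their statement of it calls the same two bounds $\phi L$ and $\phi U$. Remark~\ref{rmk:eps} explains the constant $\varepsilon$.

\begin{thm}[Statistical rate; \citealp{hu2019}, Theorem 4.1]\label{thm:main}
Under Assumption~1, with probability at least $1-\exp(-p)$, every candidate, and in particular the MLE, satisfies
\begin{equation}\label{eq:main}
\max_{k\in[K]}\sin^2\Theta(\trueM,\hat\mM_k)\le C\,\frac{\phi(r^K+Kpr)}{\lambda^2d^K},
\qquad
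\F{\hat\tB-\trueB}^2\le C\,\frac{\phi(r^K+Kpr)}{d^K}.
\end{equation}
One can take $C=320\,(2/c)^K\,U/L^2$, where $c=c_1^2$ under A1, and $c$ is the constant $c(\varepsilon,K)$ of Lemma~\ref{lem:gauss} under A1$'$.
\end{thm}

The constant $C$ does not depend on $r$, $p$, $d$ or $\lambda$, so the rank may grow with the dimension. It depends on $K$, as does the constant implicit in the original proof.

\begin{rmk}[Aspect ratio of Gaussian features]\label{rmk:eps}
The constant $\varepsilon$ is absent from the statement in \citet{hu2019}. Their proof needs it in the step $(\sqrt d+\sqrt p)^K/(\sqrt d-\sqrt p)^{2K}\lesssim d^{-K/2}$. It cannot be removed: Proposition~\ref{prop:lower} shows that, for Gaussian features with $p/d\to1$, no estimator satisfies \eqref{eq:main}. Under A1, the theorem covers all $p\le d$.
\end{rmk}

\section{Connection to other proofs}\label{sec:connection}

Table~\ref{tab:comp} lists the steps of the covering proof, including those inside the lemma that \citet{hu2019} cite. Both proofs start from Taylor's formula and from the fact that the error has rank at most $2r$ on each mode. Both end by passing from the linear predictor to the coefficients and factors. The saving lies in between.

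\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\textwidth}|p{0.43\textwidth}|p{0.27\textwidth}}
Task & Covering proof & Present proof\\
\hline
One fixed direction & Sub-Gaussian residuals; tail bound for their linear combinations & A likelihood ratio has mean one\\
Data-dependent direction & Volumetric covering bound; $K+1$ nets in two norms; telescoping and absorption of the discretization error; union bound & Jensen's inequality on one cube; two moments\\
Features & Smallest and largest singular values & Smallest singular value\\
\end{tabular}
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}\label{tab:comp}
\end{table}

The net-free bounds for rank-one test tensors \citep{adenali2025,dartois2026} suggest another route, which is to split the error into $(2r)^{K-1}$ orthogonal rank-one terms. This gives $pr^{K-1}$ in place of $r^K+Kpr$, which is weaker in $r$ when $K\ge3$. We avoid the loss by perturbing whole factor matrices. A perturbed orthonormal matrix is still a multiple of an isometry \emph{in mean square}, and the proof needs nothing more about it. Because we average the likelihood ratio itself, we also need no separate noise bound and no variational formula for relative entropy.

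\section{Proofs}\label{sec:proof}

We deduce Theorem~\ref{thm:main} from one proposition and, for Gaussian features, one standard lemma. Both are proved in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the features, and let $\mQ_k\in\bbO(d,p)$ be the Gram--Schmidt basis of $\Span(\mX_k)$. Put $s=\min(2r,p)$. We regard a tuple $z=(\tG,\mV_1,\ldots,\mV_K)$, with $\tG\in\bbR^{s\times\cdots\times s}$ and $\mV_k\in\bbR^{p\times s}$, as a point of $\bbR^N$, where $N=s^K+Kps$. Define
\[
\ell(\tA)=\tL(\trueT+\tA)-\tL(\trueT),\qquad
\tT(z)=\sqrt{\frac{\phi}{U(Kp)^K}}\ \tG\times\{\mQ_1\mV_1,\ldots,\mQ_K\mV_K\},
\]
and
\[
J=\int_{\bbR^N}\exp\left(\frac{\ell(\tT(z))}{\phi}-\pi\vn{z}^2\right)dz .
\]

\begin{prop}[A large error forces a large average]\label{prop:key}
Under A2, for every realization of $\tY$ and every candidate,
\[
\frac{L^2}{64\,\phi U}\,\F{\hat\Theta-\trueT}^2\ \le\ s^K+4K^2ps+\log J .
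\]
\end{prop}

\begin{lem}[Gaussian features]\label{lem:gauss}
Under A1$'$, let $c=c(\varepsilon,K)=\frac{\varepsilon}{4e}(8eK)^{-2/\varepsilon}$. With probability at least $1-e^{-p}/2$, we have $\sigma^2_{\min}(\mX_k)\ge cd$ for all $k\in[K]$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a fixed tensor $\tA$, the variable $\exp(\ell(\tA)/\phi)$ is the likelihood ratio of $\trueT+\tA$ to $\trueT$, so it has mean one. Since $\int\exp(-\pi\vn z^2)\,dz=1$, Fubini's theorem gives $\bbE J=1$. By Markov's inequality, $\log J\le p+1$ with probability at least $1-e^{-p}/2$. Also $\sigma_{\min}^2(\mX_k)\ge cd$ for all $k$, surely under A1 and with probability at least $1-e^{-p}/2$ under A1$'$.

When both events occur, \eqref{eq:mode} and Proposition~\ref{prop:key} give
\[
(cd)^K\,\F{\hat\tB-\trueB}^2\le\F{\hat\Theta-\trueT}^2
\le\frac{64\,\phi U}{L^2}\Big((2r)^K+8K^2pr+p+1\Big).
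\]
The last bracket is at most $5\cdot2^K(r^K+Kpr)$, because $p+1\le2K^2pr$ and $2K\le2^K$. This proves the second bound in \eqref{eq:main}.

For the first bound, let $\vn y\le1$ and $\hat\mM_k^Ty=0$, so that $y^T\Unfold_k(\hat\tB)=0$. The matrix $\Unfold_k(\trueB)$ has column space $\Span(\trueM)$, and its nonzero singular values are at least $\lambda$. Hence
\[
\lambda\,\vn{\trueM^Ty}\le\vn{y^T\Unfold_k(\trueB)}=\vn{y^T\Unfold_k(\trueB-\hat\tB)}\le\F{\hat\tB-\trueB}.
\]
Maximizing over $y$ finishes the proof.
\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\Delta=\hat\Theta-\trueT$ and $\tE=\tY-b'(\trueT)$, with $b'$ applied entrywise. Taylor's formula and A2 give
\begin{equation}\label{eq:taylor}
\ell(\tA)\ge\langle\tE,\tA\rangle-\frac U2\F{\tA}^2\quad\text{for all }\tA,
\qquad\quad
0\le\ell(\Delta)\le\langle\tE,\Delta\rangle-\frac L2\F{\Delta}^2 .
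\end{equation}
The last inequality uses that the entries of $\trueT$ and $\hat\Theta$ lie in $[-\alpha,\alpha]$.

Choose $\mP_k\in\bbO(p,s)$ such that $\Span(\mQ_k\mP_k)$ contains the $2r$ columns of $\mX_k\trueM$ and $\mX_k\hat\mM_k$. Then $\Delta=\tD\times\{\mQ_1\mP_1,\ldots,\mQ_K\mP_K\}$ for a core $\tD$ with $\F{\tD}=\F{\Delta}$. Let $z=(\tG,\mV_1,\ldots,\mV_K)$ be uniform on the cube
\[
\left(\frac{L\,\tD}{16\sqrt{\phi U}},\ \sqrt{Kp}\,\mP_1,\ \ldots,\ \sqrt{Kp}\,\mP_K\right)+\left[-\tfrac12,\tfrac12\right]^N,
\]
and write $\delta=L\F{\Delta}/(16\sqrt{\phi U})$. The coordinates of $z$ are independent with variance $1/12$, so
\[
\bbE_z\F{\tG}^2=\delta^2+\frac{s^K}{12},\qquad
\bbE_z\,\mV_k^T\mV_k=\Big(K+\frac1{12}\Big)p\,\mI .
\]
The mean of $\tT(z)$ follows from multilinearity, and its second moment from \eqref{eq:mode} applied one mode at a time:
\begin{equation}\label{eq:moments}
\bbE_z\tT(z)=\frac{L}{16U}\,\Delta,\qquad
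\bbE_z\F{\tT(z)}^2=\frac\phi U\Big(1+\frac1{12K}\Big)^K\Big(\delta^2+\frac{s^K}{12}\Big).
\end{equation}
Now restrict the integral $J$ to the cube, which has volume one. Jensen's inequality, \eqref{eq:taylor} and \eqref{eq:moments} yield
\begin{align*}
\log J&\ge\frac1\phi\,\bbE_z\,\ell(\tT(z))-\pi\,\bbE_z\vn z^2\\
&\ge\frac{L}{16\,\phi U}\langle\tE,\Delta\rangle-\Big(\frac{e^{1/12}}2+\pi\Big)\Big(\delta^2+\frac{s^K}{12}\Big)-\pi\Big(K+\frac1{12}\Big)Kps\\
&\ge8\delta^2-4\delta^2-s^K-4K^2ps .
\end{align*}
In the last line we used $\langle\tE,\Delta\rangle\ge L\F{\Delta}^2/2$, and that $e^{1/12}/2+\pi$ and $13\pi/12$ are both less than $4$. Since $4\delta^2=L^2\F{\Delta}^2/(64\,\phi U)$, this is the claim.
\end{proof}

Lemma~\ref{lem:gauss} is a crude form of a well-known estimate, and we prove it for completeness. Testing the inverse on an independent random vector is the device of \citet{sankar2006}; see \citet{burgisser2010} for rectangular matrices.

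\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\mX=\mX_k$, $\sigma=\sigma_{\min}(\mX)$, $\mS=(\mX^T\mX)^{-1}$ and $n=d-p+1$. The squared distance from the first column of $\mX$ to the span of the others equals $1/\mS_{11}$ and has law $\chi^2_n$. By rotation invariance, $\vn u^2/(u^T\mS u)\sim\chi^2_n$ for each $u\ne0$.

Draw $u$ uniformly from the unit ball of $\bbR^p$, independently of $\mX$, and let $v$ be a top unit eigenvector of $\mS$. Given $\mX$, the event $\vn{u-3v/4}\le1/4$ has probability $4^{-p}$. On this event $\langle u,v\rangle\ge1/2$, so $\vn u^2/(u^T\mS u)\le4\sigma^2$. Therefore
\[
\bbP(\sigma^2\le cd)\le4^p\,\bbP(\chi_n^2\le4cd)\le4^p\Big(\frac{4ecd}{n}\Big)^{n/2}\le4^p(8eK)^{-d}\le\frac{e^{-p}}{2K}.
\]
The second step uses $\bbP(\chi^2_n\le x)\le e^{n/2}\,\bbE e^{-n\chi_n^2/(2x)}\le(ex/n)^{n/2}$, and the third uses $n\ge\varepsilon d$. Summing over $k$ gives the lemma.
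\end{proof}

\section{Discussion and future work}\label{sec:con}

We have obtained the statistical rate of supervised tensor decomposition from one deterministic inequality and one application of Markov's inequality. The argument does not depend on the modes having equal sizes. With $p_k$ features and rank $r_k$ on mode $k$, put $s_k=\min(2r_k,p_k)$ and use the scale $\sqrt{Kp_k}$ on that mode. The same lines then prove Proposition~\ref{prop:key} with $\prod_ks_k+4K\sum_kp_ks_k$ in place of $s^K+4K^2ps$.

Two questions lie outside Theorem~\ref{thm:main}. First, A2 excludes Poisson responses, here as in \citet{hu2019}. We use the global bound on $b''$ because the perturbed predictor may leave $[-\alpha,\alpha]$, and it would be useful to find a perturbation that avoids this. Second, we have not addressed computation. The separate guarantee of \citet{hu2019} for alternating optimization assumes Gaussian responses and a strong signal, and we do not know whether averaging shortens its proof.

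\appendix
\section*{Appendix}
\section{Additional results on Gaussian features}

We show that the constant $\varepsilon$ in A1$'$ is needed.

\begin{prop}[Nearly square Gaussian features]\label{prop:lower}
Fix $K\ge2$, $\alpha>0$ and $C>0$. Consider Gaussian responses with $\phi=1$, rank $r=1$, and independent feature matrices with i.i.d.\ $N(0,1)$ entries. Let $d\to\infty$ with $p\le d$ and $p/d\to1$. For every sequence of estimators $\hat\tB$, there are nonrandom rank-one tensors $\trueB$ such that
\[
\bbP\Big(\mn{\trueT}\le\alpha\ \text{ and }\ \F{\hat\tB-\trueB}^2>Cp/d^K\Big)\to1 .
\]
\end{prop}

\begin{proof}
Fix $\eta\in(0,1)$ with $12C\sqrt\eta<1$. Let $\trueB=\beta\otimes e_1\otimes\cdots\otimes e_1$, where $\beta\sim N(0,(\eta d^K)^{-1}\mI)$ is independent of the features and the noise. It suffices to prove the limit for this random $\beta$, since for each $d$ some nonzero value of $\beta$ does at least as well as the average.

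We have $\bbE\vn\beta^2\le1/(\eta d)$, and the largest of $d$ standard Gaussians in absolute value is $O_P(\sqrt{\log d})$. Thus $\mn{\trueT}=O_P(d^{-1/2}(\log d)^{K/2})$, which tends to zero.

Given the data and the features, $\beta$ is Gaussian with covariance
\[
\mSigma=\big(\eta d^K\mI+a\,\mX_1^T\mX_1\big)^{-1},\qquad a=\prod_{k\ge2}\vn{\mX_ke_1}^2 .
\]
By the theorem of \citet{marchenko1967}, the empirical eigenvalue distribution of $\mX_1^T\mX_1/d$ converges weakly, in probability, to the law with density $(2\pi)^{-1}\sqrt{(4-x)/x}$ on $(0,4)$. This law gives $[0,\eta]$ mass at least $\sqrt{3\eta}/\pi>\sqrt\eta/2$. So, with probability tending to one, at least $p\sqrt\eta/2$ eigenvalues of $\mX_1^T\mX_1$ are at most $\eta d$, and also $a\le2d^{K-1}$. On this event,
\[
\tr\mSigma\ge\frac{p\sqrt\eta/2}{3\eta d^K}>\frac{2Cp}{d^K},\qquad \sigma_{\max}(\mSigma)\le\frac1{\eta d^K}.
\]

Let $\hat\beta$ be the fiber $(\cdot,1,\ldots,1)$ of $\hat\tB$, and let $w$ be the conditional mean of $\beta-\hat\beta$. Conditionally, $\vn{\beta-\hat\beta}^2$ has mean $m=\tr\mSigma+\vn w^2$ and variance $2\tr(\mSigma^2)+4w^T\mSigma w\le4\sigma_{\max}(\mSigma)\,m$. By Chebyshev's inequality, it exceeds $m/2>Cp/d^K$ except with conditional probability at most $16\sigma_{\max}(\mSigma)/m\le8/(C\eta p)$, which tends to zero. Finally, $\F{\hat\tB-\trueB}\ge\vn{\hat\beta-\beta}$.
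\end{proof}

\end{document}
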